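\documentclass[english,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{conj}{Conjecture}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\X}{{\bf X}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\Q}{{\bf Q}}
\newcommand{\y}{{\bf y}}
\newcommand{\w}{{\bf w}}
\newcommand{\uu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Gaussian Compressive Sensing at Polynomial SNR: The Optimal Error Exponent in Polynomial Time Above $n=k_0^2$, and a Conditional Error Floor Below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
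\maketitle

\begin{abstract}
With a random measurement matrix, the support recovery error of standard decoders stops decreasing as the signal to noise ratio (SNR) grows. This article asks whether such error floors are the price of computational efficiency. We study $k_0$-sparse signals, Gaussian noise and $n\times p$ i.i.d.\ Gaussian matrices, where $n=k_0^{a}$, $p=k_0^{a'}$ and $1<a<a'$. The SNR $\rho$ of the weakest nonzero entry is bounded below and at most polynomial in $k_0$. Writing the error probability as $e^{-nE/2}$, no decoder has an exponent $E$ asymptotically above $\log(1+\rho/2)$. We propose decorrelating pursuit (DCP), a greedy algorithm that also selects columns for being correlated with each other. For $a>2$ and known $k_0$, it attains this exponent in $O(np^2)$ operations. It needs neither $k_0$ nor the noise variance if the SNR grows polynomially and the dynamic range is at most $\log p$. For $a<2$, it attains $\min\{\log(1+\rho/2),\log(n/k_0)\}$, and a block version attains the optimum in time $\exp(\tilde O(k_0^2/n))$. Assuming a subexponential hardness conjecture for sparse principal component analysis with a negative spike, no decoder with worst case running time $\exp((k_0^2/n)^{1-\epsilon})$ improves on that minimum.
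\end{abstract}

\section{Introduction}
We observe
\begin{equation}\label{model}
\y=\X\bb+\w,
\end{equation}
where $\X\in\mathbb{R}^{n\times p}$ has i.i.d.\ $\mathcal{N}(0,1)$ entries, $n\le p$, and $\w\sim\mathcal{N}({\bf 0},\sigma^2{\bf I}_n)$ is independent of $\X$. The unknown vector $\bb$ has a support $\cS$ of size $k_0\ge1$. A decoder maps $(\X,\y)$ to an estimate $\hat{\cS}$. Its probability of error $PE=\PP(\hat{\cS}\ne\cS)$ is taken over the matrix, the noise and any internal randomness. Polynomial time decoders achieve a small $PE$ once $n$ is a sufficiently large multiple of $k_0\log p$ and the SNR is high enough \cite{tropp2007,ndaoud}. This article is about how small $PE$ can then be made by raising the SNR. We first fix the notation and then describe what is known.

\subsection{Notations used}
$\X_j$ is the $j^{th}$ column of $\X$, and $\X_{\cT}$ collects the columns indexed by $\cT$. $\Q_{\cT}$ is the projection onto the orthogonal complement of their span. $s_{min}(\cdot)$ is the smallest singular value, and $\|\cdot\|$ is the Euclidean or spectral norm. $\chi_N^2$ is a chi-squared random variable with $N$ degrees of freedom. Logarithms are natural, and $C,c>0$ are absolute constants.

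The largest and smallest nonzero magnitudes in $\bb$ are $\beta_{max}$ and $\beta_{min}$. The dynamic range is $DR(\bb)=\beta_{max}/\beta_{min}$, and we measure SNR by $\rho=\beta_{min}^2/\sigma^2$. Under the \emph{flat prior}, $\cS$ is a uniformly random set of size $k_0$ and the nonzero entries are independent uniform signs. $\overline{PE}$ is the average of $PE$ under this prior. Running time means the worst case number of operations in exact real arithmetic.

\subsection{Error floors with random matrices}
A decoder is high SNR consistent (HSC) if $PE\to0$ as $\sigma\to0$. Kallummil and Kalyani \cite{kk1,kk2} showed that orthogonal matching pursuit (OMP) can be made HSC for a fixed matrix that satisfies a regularity condition. In \cite{kk2} they did so without using $k_0$ or $\sigma^2$. They also pointed out the limit of this theory. A random matrix violates the regularity condition with positive probability, so all their OMP based schemes have an error floor. To compare floors and rates of decay, we use the following quantity.

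{\bf Definition 1:-} The error exponent of a decoder is $E=-\frac{2}{n}\log\overline{PE}$.

Exhaustive search has no floor, and its error probability is studied in \cite{wainwright,rad}. The guarantees that we know for polynomial time decoders contain a failure term that does not depend on the SNR. This includes the adaptive decoder of Ndaoud and Tsybakov \cite{ndaoud}, which matches exhaustive search in sample complexity over a wide range. In multiple antenna detection, the corresponding question is whether an efficient detector achieves full diversity, and lattice reduction gives a positive answer \cite{lll}. We are not aware of an answer for compressive sensing.

\subsection{Contribution of this article}
Let $n=k_0^a$ and $p=k_0^{a'}$ with $1<a<a'$, and let $\rho$ be bounded below and at most polynomial in $k_0$. Put $E^*=\log(1+\rho/2)$. Theorem \ref{thm:main} gives the best exponent of polynomial time decoders that know $k_0$, up to a factor $1+o(1)$:
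\begin{equation}\label{summary}
\begin{cases}
E^* & \text{if } a>2,\\
\min\{E^*,\ \log(n/k_0)\} & \text{if } 1<a<2.
\end{cases}
\end{equation}
The first line is unconditional, and so is the achievability of the second. The converse in the second line assumes Conjecture \ref{conj}, a subexponential form of the hardness of sparse principal component analysis (PCA) with a negative spike. Under that conjecture, there is a computational gap in reliability in a regime where recovery with high probability is easy. We also locate the running time at which this gap closes, namely $\exp((k_0^2/n)^{1+o(1)})$.

One algorithm, decorrelating pursuit (DCP), attains both lines of (\ref{summary}) in $O(np^2)$ operations. Its greedy stage uses no signal or noise statistics. If $\rho$ grows polynomially and $DR(\bb)\le\log p$, its final pruning step does not need them either. In comparison, basis pursuit cannot exceed the exponent $\log(n/k_0)+O(1)$ even when $a>2$ and there is no noise.

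\subsection{Organization of this article}
Section II gives two benchmarks. Section III develops DCP and its finite sample guarantees. Section IV establishes the computational converse and discusses related techniques. The proofs are in the appendices.

\section{Benchmarks for the probability of error}
The first benchmark is the standard two point bound. It applies to decoders that know $k_0$ and $\sigma$ and have unlimited running time.
\begin{lemma}\label{lem:it}
If $k_0<p$, every decoder satisfies
\begin{equation}
\overline{PE}\ge\frac{1}{\pi n}(1+\rho/2)^{-n/2}.
\end{equation}
\end{lemma}
The second shows where convex decoding falls short of this bound. Basis pursuit minimizes $\|{\bf b}\|_1$ subject to $\X{\bf b}=\y$.
\begin{lemma}\label{lem:bp}
Let $\sigma=0$, $n\ge 2$, $k_0\le n$ and $p\ge k_0+4n$. Then basis pursuit satisfies
\begin{equation}
\overline{PE}\ge(1-e^{-n/8})\,e^{-k_0/32}\left(\frac{k_0}{16n}\right)^{n/2}.
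\end{equation}
\end{lemma}
\begin{proof}
Both lemmas are proved in Appendix A.
\end{proof}
The event behind Lemma \ref{lem:bp} is a cancellation. The true columns nearly sum to zero, so $\y$ is short and is hardly correlated with any of them. The probability of this event does not depend on the SNR. A decoder that is to reach $E^*$ at high SNR has to succeed in spite of it.

\section{Decorrelating pursuit}
Columns that cancel must be correlated with each other, even when they are not correlated with $\y$. DCP therefore looks for both kinds of correlation. It does so after projecting out the columns already selected, since this projection can expose further cancellations.

Fix an integer $t\ge1$. The polynomial time algorithm has $t=1$. For a set $\cT$ of selected indices, define
\begin{equation}
\uu_0=\frac{\Q_{\cT}\y}{\|\Q_{\cT}\y\|},\qquad
\uu_j=\frac{\Q_{\cT}\X_j}{\|\Q_{\cT}\X_j\|}\quad(j\notin\cT).
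\end{equation}
For disjoint $\cA,\cB\subset\cT^c$, let $\theta(\cA,\cB)$ be the largest inner product between a unit vector in the span of $\{\uu_j\}_{j\in\cA}$ and one in the span of $\{\uu_j\}_{j\in\cB}$. The two scores of $\cT$ are
\begin{align}
\mu_y(\cT)&=\max_{j\notin\cT}|\uu_j^T\uu_0|,\label{muy}\\
\mu_X(\cT)&=\max_{|\cA|=|\cB|=t}\theta(\cA,\cB)/\sqrt{t}.\label{mux}
\end{align}
The first is the selection statistic of orthogonal least squares (OLS). For $t=1$, the second is the mutual coherence of the residual columns.

\begin{table}[t]
\centering
\begin{tabular}{|p{0.93\linewidth}|}
\hline
{\bf Input:} $\y$, $\X$ and the block size $t$.\\
{\bf Step 1:-} Set $\cT=\emptyset$ and $m=\lfloor n/\log^2p\rfloor$.\\
{\bf Step 2:-} If $\mu_y(\cT)\ge\mu_X(\cT)$, add to $\cT$ an index attaining (\ref{muy}). Otherwise add $\cA\cup\cB$ for a pair attaining (\ref{mux}).\\
{\bf Step 3:-} Repeat Step 2 while $|\cT|<m$.\\
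{\bf Step 4:-} Compute the least squares estimate $\hat{\bb}$ of $\bb$ on $\cT$.\\
{\bf Output:} Apply one of two pruning rules.\\
\quad Rule 1: keep the $k_0$ entries of $\hat{\bb}$ of largest magnitude.\\
\quad Rule 2: keep every $j$ with $|\hat\beta_j|\ge\|\hat{\bb}\|_\infty/(2\log p)$.\\
\hline
\end{tabular}
\caption{The DCP algorithm.}
\label{tab:dcp}
\end{table}

The algorithm is given in TABLE \ref{tab:dcp}. It takes $p^{2t+O(1)}$ operations. For $t=1$, it suffices to form the Gram matrix of $[\X,\y]$ and update it by rank one corrections, which takes $O(np^2)$ operations. Throughout this section we assume
\begin{equation}\label{standing}
\sigma>0,\quad p\ge8,\quad 4k_0\le m,\quad 1\le t\le k_0,
\end{equation}
and we write $n'=n-2m$. Under these conditions the final set has at most $2m\le n/2$ elements.

{\bf Definition 2:-} A set $\cT$ with $|\cT|<m$ is \emph{$\mu$-quiet} if $\mu_y(\cT)\le\mu$ and $\mu_X(\cT)\le\mu$.

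The analysis has two parts. The first says that DCP soon visits a quiet set. Apart from at most $k_0$ steps that pick true columns through $\y$, each step with a large score uses up a new coincidence in the matrix.
\begin{lemma}\label{lem:quiet}
If $n\mu^2\ge512\log p$, the probability that DCP visits no $\mu$-quiet set is at most $\exp(-mn\mu^2/128)$.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}
The second part says that quiet sets contain the support. Let $\mathcal{M}_\mu$ be the event that some $\mu$-quiet set does not contain $\cS$.
\begin{lemma}\label{lem:miss}
1). For $\mu=\sqrt t/(12k_0)$,
\begin{equation}
\PP(\mathcal{M}_\mu)\le p^m e^{n\sqrt{t/k_0}}(1+\rho)^{-n'/2}.
\end{equation}
2). Let $\mu^2=256\log^3p/n$ and $\kappa=k_0\log^5p/n$. If $(1+\rho)^{-1}+\kappa\le1$, then
\begin{equation}
\PP(\mathcal{M}_\mu)\le n^{-n/2}+p^m e^{512n/\log p}\left(\frac1{1+\rho}+\kappa\right)^{n'/2}.
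\end{equation}
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}
The selected set only grows. Once DCP has visited a set that contains $\cS$, it can therefore fail only in the pruning step. This gives the following guarantees.
\begin{thm}\label{thm:dcp}
Assume (\ref{standing}). For Rule 1, let $\bb$ be any vector with $k_0$ nonzero entries and put $\rho_*=\rho/2$. For Rule 2, assume also that $DR(\bb)\le\log p$ and put $\rho_*=\rho/(16\log^2p)$.\\
1). If $nt\ge Ck_0^2\log p$, then
\begin{equation}\label{bound1}
PE\le \frac{e^{Cn/\log p+n\sqrt{t/k_0}}}{(1+\rho_*)^{n'/2}}
+\exp\left(-\frac{c\,t\,n^2}{k_0^2\log^2p}\right).
\end{equation}
2). Without that condition,
\begin{equation}\label{bound2}
PE\le e^{Cn/\log p}\left(\frac{1}{1+\rho_*}+\frac{k_0\log^5p}{n}\right)^{n'/2}.
\end{equation}
\end{thm}
\begin{proof}
See Appendix D.
\end{proof}
\begin{remark}
For $t=1$, statement 1) asks for $n\ge Ck_0^2\log p$. This is the scaling at which Gaussian matrices meet the regularity condition of \cite{kk2} with high probability. DCP continues to work on almost all of the exceptional matrices. For $n=k_0^a$ with $a>2$ and polynomial $p$, the last term of (\ref{bound1}) is negligible on the exponent scale until $\log\rho$ is about $n/k_0^2$, up to logarithmic factors. This is far beyond polynomial SNR.
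\end{remark}
\begin{remark}\label{rem:expected}
The last term of (\ref{bound1}) is positive, so Theorem \ref{thm:dcp} does not say that DCP is HSC. That term can be removed if a bound on the \emph{expected} running time is enough. Take $t=1$, $n\ge Ck_0^2\log p$ and Rule 1, and call exhaustive search whenever no visited set is $1/(12k_0)$-quiet. By Lemma \ref{lem:quiet} this happens with probability at most $p^{-4m}$, so the expected time is polynomial. The error is at most the first term of (\ref{bound1}) plus the error of exhaustive search, and both vanish as $\sigma\to0$.
\end{remark}

\section{Error floors of efficient decoders}
When $n\ll k_0^2$, pairwise correlations of size $1/k_0$ are lost among the chance correlations of size $1/\sqrt n$. We now relate this obstacle to a known detection problem.

{\bf Definition 3:-} In the negative spike problem $NS(n,p,k,\eta)$, one observes $\Z\in\mathbb{R}^{n\times p}$. Under the null hypothesis its entries are i.i.d.\ $\mathcal{N}(0,1)$. Under the alternative, $\sqrt k\,\vv$ is drawn from the flat prior with $k$ nonzero entries, and the rows of $\Z$ are i.i.d.\ $\mathcal{N}({\bf 0},{\bf I}_p-(1-\eta)\vv\vv^T)$.

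\subsection{From reliable recovery to spike detection}
A matrix with a negative spike can be viewed as a rare outcome of the i.i.d.\ ensemble. If a decoder's error probability is much smaller than the probability of that outcome, it must succeed on most such matrices. The next theorem makes this precise and needs no conjecture.
\begin{thm}\label{thm:red}
Let $\ell\ge1$ be an integer and $k=k_0+\ell$. Suppose that $16k\le n$ and $0<\sigma^2\le k/8$. Consider any decoder for (\ref{model}), which may know $k_0$ and $\sigma$. There is a test for $NS(n,p+\ell,k,\sigma^2/k)$ that calls it at most $(2p+2\ell)^\ell$ times, with polynomial additional work per call. Its false alarm probability is at most $(p+\ell)^ke^{-n/32}$, and its miss probability is at most
\begin{equation}\label{missbound}
e^{n}\left(1+\frac{k_0}{\ell}\right)^{n/2}\overline{PE}+2e^{-n/7}.
\end{equation}
\end{thm}
\begin{proof}
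See Appendix E.
\end{proof}
We combine this reduction with the following assumption.
\begin{conj}\label{conj}
Fix $1<a<2$, $a'>a$ and $s,\epsilon>0$. Let $k\to\infty$ with $n=k^{a+o(1)}$, $p=k^{a'+o(1)}$ and $k^{-s}\le\eta\le1$. For every randomized test for $NS(n,p,k,\eta)$ with running time at most $\exp((k^2/n)^{1-\epsilon})$, the sum of the two error probabilities is bounded away from zero.
\end{conj}
Polynomial time hardness of negative spikes is the assumption behind \cite{latents,buhai}. The time scale $\exp(k^2/n)$ is that of the best known algorithms for sparse PCA, and it is supported by low degree lower bounds \cite{dkwb1,dkwb2}. Remark \ref{rem:ld} checks that this evidence covers the parameters used here.

\subsection{The best exponent at each running time}
\begin{thm}\label{thm:main}
Fix $1<a<a'$ and $\rho_0,s>0$. Let $k_0\to\infty$ with $n=k_0^{a+o(1)}$, $p=k_0^{a'+o(1)}$ and $\rho_0\le\rho\le k_0^{s}$. Put
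\[
E^*=\log(1+\rho/2),\qquad E^{\circ}=\min\{E^*,\log(n/k_0)\}.
\]
1). Every decoder has $E\le(1+o(1))E^*$.\\
2). If $a>2$, DCP with $t=1$ has $E\ge(1-o(1))E^*$.\\
3). If $a<2$, DCP with $t=1$ has $E\ge(1-o(1))E^{\circ}$.\\
4). If $a<2$, DCP with $t=\lceil k_0^2\log^4p/n\rceil$ has $E\ge(1-o(1))E^*$ and runs in time $\exp(O(k_0^2\log^5p/n))$.\\
5). If $a<2$ and Conjecture \ref{conj} holds, then for each $\epsilon>0$, every decoder with running time at most $\exp((k_0^2/n)^{1-\epsilon})$ has $E\le(1+o(1))E^{\circ}$.

Statements 2)--4) refer to Rule 1. They hold for $-\frac2n\log PE$ as well, uniformly over all $\bb$ with $k_0$ nonzero entries and the given $\rho$. They also hold for Rule 2 if $DR(\bb)\le\log p$ and $\rho\ge k_0^{s_0}$ for some fixed $s_0>0$.
\end{thm}
\begin{proof}
See Appendix F.
\end{proof}
For example, let $n=k_0^{3/2}$ and $\rho=k_0^{10}$. The best error probability is $k_0^{-(5+o(1))n}$. Under Conjecture \ref{conj}, the best in polynomial time is $k_0^{-(1/4+o(1))n}$, and no larger polynomial SNR improves it.

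\subsection{Exact high SNR consistency}
Conjecture \ref{conj} cannot be extended to $\eta=0$, because lattice methods solve noiseless problems of this kind with discrete entries \cite{zadik}. The relevant problem in the limit $\sigma\to0$ is that of finding a sparse vector, possibly with continuous entries, planted in a random subspace \cite{demanet,mao}. An HSC decoder solves it.
\begin{thm}\label{thm:hsc}
Let $k_0+1\le n\le p$. Suppose that a decoder is HSC in (\ref{model}) for every $\bb$ with $k_0$ nonzero entries. Let $\vv\in\mathbb{R}^{p+1}$ be a random unit vector with $k_0+1$ nonzero entries and any distribution. Given $\vv$, let $\Z$ have $n$ i.i.d.\ rows $\mathcal{N}({\bf 0},{\bf I}-\vv\vv^T)$. Then $\pm\vv$ can be computed from $\Z$ with probability at least $1-2e^{-n/7}$, using $p+1$ calls to the decoder and polynomial additional work. The calls use a noise level that depends only on the decoder, the dimensions and the distribution of $\vv$.
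\end{thm}
\begin{proof}
See Appendix G.
\end{proof}
The kernel of $\Z$ is a uniformly random subspace containing $\vv$. We know of no polynomial time method that finds $\vv$ when its nonzero entries are Gaussian up to normalization, $p\ge2n$ and $n=k_0^a$ with $1<a<2$. An HSC decoder whose running time is polynomial, uniformly in $\sigma$, would provide one.

\subsection{DCP and the converse: A discussion}
We first relate the techniques to earlier work.
\begin{remark}
Running a greedy method for more than $k_0$ steps is classical \cite{natarajan,zhang}. The bound (\ref{bound2}) uses only the OLS score and belongs to that line of work. Kelner \emph{et al.}\ \cite{feature} iteratively collect the variables that take part in sparse near dependencies, for a known covariance with few outlying eigenvalues. DCP has the same aim, but works with the observed matrix and bounds the number of such variables by a large deviation count. Deducing the conditioning of large column sets from that of small ones is the idea used to certify restricted isometry in \cite{koiran,dkwb2}. The time $\exp(\tilde O(k_0^2/n))$ also appears in \cite{dkwb2} for certification.
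\end{remark}
\begin{remark}
Regressing one column of a spiked matrix on the others is due to Bresler, Park and Persu \cite{bpp}. It was used with negative spikes in \cite{latents,buhai} to give evidence that regression with an unknown \emph{correlated} design needs about $k_0^2$ samples. Theorem \ref{thm:red} adds two steps. A change of measure transfers the hardness to the i.i.d.\ ensemble, and guessing $\ell$ entries of the spike makes the exponent tight. With $\ell=1$, polynomial time hardness of $NS$ already limits polynomial time decoders to $E\le\log k_0+O(1)$.
\end{remark}
Next we examine the assumption and the scope of the results.
\begin{remark}\label{rem:ld}
By \cite{bkw}, the squared norm of the degree $D$ part of the likelihood ratio in $NS(n,p,k,\eta)$ is
\[
\sum_{d\le D/2}\frac{\prod_{i<d}(n/2+i)}{d!}\,(1-\eta)^{2d}\,\EE(\vv^T\vv')^{2d},
\]
where $\vv'$ is an independent copy of $\vv$. The overlap $H$ of the two supports has $j^{th}$ factorial moment at most $(k^2/p)^j$, so $\EE H^d\le(k^2/p+d)^d$. Also $\EE(\vv^T\vv')^{2d}\le(2d-1)!!\,\EE H^d/k^{2d}$. The $d^{th}$ term is thus at most $[(n+2d)(1/p+d/k^2)]^d$. In the regime of Conjecture \ref{conj}, the sum is therefore $1+o(1)$ for $D=o(k^2/n)$, uniformly in $\eta$. This is evidence for the conjecture and not a proof of it.
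\end{remark}
\begin{remark}
The converse concerns decoders with a hard limit on running time. It says nothing about expected running time; compare Remark \ref{rem:expected}. For $n\gg k_0^2$, we do not know whether a decoder with a polynomial worst case running time can have a floor of exactly zero. The constants and logarithmic factors in Theorem \ref{thm:dcp} are not optimized, and we make no claim about performance at small problem sizes.
\end{remark}

\section{Conclusion}
For polynomially related dimensions and at most polynomial SNR, DCP attains the optimal error exponent in polynomial time when $n=k_0^a$ with $a>2$. For $1<a<2$, it follows the optimal exponent up to the level $\log(n/k_0)$. If Conjecture \ref{conj} holds, no efficient decoder passes this level, and the error floor seen with random matrices has a computational cause that a change of algorithm cannot remove.

\section*{Appendix A: Proofs of Lemmas \ref{lem:it} and \ref{lem:bp}}
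The following standard facts are used in the appendices.
\begin{itemize}
\item[F1)] If $\uu$ is uniform on the unit sphere of $\mathbb{R}^N$ and ${\bf a}$ is a unit vector, then $\PP({\bf a}^T\uu>x)\le e^{-Nx^2/2}$ for $x\ge0$ \cite{ball}.
\item[F2)] An $N\times l$ standard Gaussian matrix with $l\le N$ has $s_{min}\le\sqrt N-\sqrt l-x$ with probability at most $e^{-x^2/2}$ \cite{vershynin}.
\item[F3)] $\EE e^{-x\chi_N^2/2}=(1+x)^{-N/2}$ for $x>-1$. Hence $\PP(\chi_n^2>x)\le2^{n/2}e^{-x/4}$ and $\PP(\chi_n^2>2n)\le e^{-n/7}$.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:it}]
Draw $\bb$ from the flat prior, and choose $i\in\cS$ and $j\notin\cS$ uniformly. Let $\bb'$ be obtained by moving the entry at $i$ to position $j$. The pair $(\bb,\bb')$ is exchangeable. If the unordered pair is revealed, the decoder faces two equally likely Gaussian distributions whose means are at distance $\|\X_i-\X_j\|$. Therefore
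\[
\overline{PE}\ge\PP\left(g>\sqrt{\rho\chi_n^2/2}\right)=\frac12\,\PP\left(\frac{\chi_n^2}{\chi_n^2+g^2}<\frac1{1+\rho/2}\right),
\]
where $g\sim\mathcal{N}(0,1)$ is independent of $\chi_n^2$. The ratio has the Beta$(n/2,1/2)$ distribution, whose density is at least $x^{n/2-1}/\pi$. Integrating this bound proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bp}]
Let ${\bf W}$ consist of $4n$ columns outside $\cS$. It is independent of $\y$. By F2), $s_{min}({\bf W}^T)\ge\sqrt n/2$ with probability at least $1-e^{-n/8}$. On this event, the minimum norm solution of ${\bf W}{\bf b}=\y$ has
\[
\|{\bf b}\|_1\le2\sqrt n\,\|{\bf b}\|\le4\|\y\|.
\]
Now $\|\y\|^2$ is distributed as $k_0\chi_n^2$. If $\chi_n^2<k_0/16$, then $\|{\bf b}\|_1<k_0=\|\bb\|_1$. Basis pursuit then fails, since $\bb$ is almost surely the only solution supported on $\cS$. Finally,
\[
\PP(\chi_n^2<x)\ge\frac{e^{-x/2}(x/2)^{n/2}}{\Gamma(n/2+1)}\ge e^{-x/2}(x/n)^{n/2}.\qedhere
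\]
\end{proof}

\section*{Appendix B: Proof of Lemma \ref{lem:quiet}}
\begin{proof}
Call the two kinds of steps $\y$-steps and block steps. A trajectory lists the added indices in order, each marked with the kind of step that added it. It has at most $2m$ entries, so there are at most $(3p)^{2m}$ trajectories.

If DCP visits no $\mu$-quiet set, then every step it executes has a score larger than $\mu$. We fix a deterministic trajectory and bound the probability that all its steps have such scores. We do not condition on DCP following that trajectory. Put $\zeta=81e^{-n\mu^2/16}$, and note that $\zeta\le1$. Before each step, the range of $\Q_{\cT}$ has dimension $N=n-|\cT|\ge n/2$.

{\bf Case 1:-} At least $m/2$ indices are added by $\y$-steps. At least $m/2-k_0\ge m/4$ of these lie outside $\cS$. Consider a step that adds such an index $j$, and condition on $\X_{\cS}$, $\w$ and $\X_{\cT}$. These determine $\uu_0$ and the scores of all earlier steps of the trajectory. The vector $\uu_j$ is uniform on the unit sphere of the range of $\Q_{\cT}$. By F1), $|\uu_j^T\uu_0|>\mu$ has conditional probability at most $2e^{-n\mu^2/4}\le\zeta$. Successive conditioning gives the bound $\zeta^{m/4}$.

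{\bf Case 2:-} Otherwise at least $m/2$ indices are added by block steps, so there are at least $m/(4t)$ such steps. Consider one of them and condition on $\X_{\cT}$ alone. This determines the scores of all earlier block steps. The two spans in the definition of $\theta(\cA,\cB)$ are independent, uniformly distributed subspaces of dimension $t$.

Fix the first subspace and write the second as a uniformly random rotation of a fixed subspace. The unit spheres of the two fixed subspaces have $1/4$-nets with at most $9^t$ points each, and $\theta(\cA,\cB)$ is at most twice the largest inner product between the first net and the rotated second net \cite{vershynin}. By F1),
\[
\PP\left(\theta(\cA,\cB)>\mu\sqrt t\;\middle|\;\X_{\cT}\right)\le81^te^{-Nt\mu^2/8}\le\zeta^t.
\]
Successive conditioning again gives $\zeta^{m/4}$.

The union bound over trajectories is
\[
(3p)^{2m}\zeta^{m/4}=(27p^2)^me^{-mn\mu^2/64}.
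\]
Since $\log(27p^2)\le4\log p\le n\mu^2/128$, the lemma follows.
\end{proof}

\section*{Appendix C: Proof of Lemma \ref{lem:miss}}
\begin{proof}
Fix $\cT$ with $|\cT|<m$ and $\cU=\cS\setminus\cT\ne\emptyset$. There are at most $p^m$ such sets. Put $B=\|\bb_{\cU}\|\ge\beta_{min}$ and $\nu_i=\|\Q_{\cT}\X_i\|$, and define
\[
{\bf f}=\frac{\Q_{\cT}\X_{\cU}\bb_{\cU}}{B},\qquad
{\bf g}=\frac{\Q_{\cT}\y}{\sqrt{B^2+\sigma^2}}.
\]
Given $\X_{\cT}$, these are standard Gaussian vectors in a space of dimension $N=n-|\cT|\ge n'$. Their coordinates form independent pairs with correlation $r=B/\sqrt{B^2+\sigma^2}$, and
\begin{equation}\label{rr}
1-r^2\le(1+\rho)^{-1}.
\end{equation}
Note that $\uu_0={\bf g}/\|{\bf g}\|$. If $\cT$ is $\mu$-quiet, then
\begin{equation}\label{corr}
{\bf f}^T\uu_0\le\frac{\mu}{B}\sum_{i\in\cU}|\beta_i|\nu_i
\le\frac{\mu\sqrt{k_0}}{B}\Big(\sum_{i\in\cU}\beta_i^2\nu_i^2\Big)^{1/2}.
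\end{equation}

\emph{Statement 1).} Suppose that $\cT$ is $\mu$-quiet. We first show that the matrix ${\bf U}$ with columns $\uu_i$, $i\in\cU$, is well conditioned. Let ${\bf H}={\bf U}^T{\bf U}-{\bf I}$, which has zero diagonal. Let ${\bf x}$ be a unit vector, and write ${\bf x}_{\cJ}$ for ${\bf x}$ with the entries outside $\cJ$ set to zero. If $\cJ$ is a uniformly random subset of $\cU$, then
\[
{\bf x}^T{\bf H}{\bf x}=4\,\EE_{\cJ}\,({\bf U}{\bf x}_{\cJ})^T({\bf U}{\bf x}_{\cU\setminus\cJ}).
\]
Split each of $\cJ$ and $\cU\setminus\cJ$ into at most $q=\lceil k_0/t\rceil\le2k_0/t$ blocks of size at most $t$. Two disjoint blocks $\cA,\cB$ can be enlarged to disjoint subsets of $\cT^c$ of size $t$. Hence
\[
|({\bf U}{\bf x}_{\cA})^T({\bf U}{\bf x}_{\cB})|\le\mu\sqrt t\,(1+\|{\bf H}\|)\,\|{\bf x}_{\cA}\|\,\|{\bf x}_{\cB}\|.
\]
Sum over the pairs of blocks, using the Cauchy--Schwarz inequality and $\|{\bf x}_{\cJ}\|\|{\bf x}_{\cU\setminus\cJ}\|\le1/2$. This gives
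\[
\|{\bf H}\|\le2q\mu\sqrt t\,(1+\|{\bf H}\|)\le(1+\|{\bf H}\|)/3,
\]
so $\|{\bf H}\|\le1/2$. Consequently $\sum_{i\in\cU}\beta_i^2\nu_i^2\le2B^2\|{\bf f}\|^2$, and (\ref{corr}) implies
\begin{equation}\label{event1}
{\bf f}^T{\bf g}\le\epsilon\|{\bf f}\|\|{\bf g}\|,\qquad \epsilon=\mu\sqrt{2k_0}\le\tfrac18\sqrt{t/k_0}.
\end{equation}
The joint density of $({\bf f},{\bf g})$ is
\[
\frac{1}{(2\pi)^N(1-r^2)^{N/2}}\exp\left(-\frac{\|{\bf f}\|^2+\|{\bf g}\|^2-2r{\bf f}^T{\bf g}}{2(1-r^2)}\right).
\]
On the event (\ref{event1}), the numerator in the exponent is at least $(1-\epsilon)(\|{\bf f}\|^2+\|{\bf g}\|^2)$. Integrating the resulting bound over $\mathbb{R}^{2N}$ shows that (\ref{event1}) has probability at most $(1-r^2)^{N/2}(1-\epsilon)^{-N}$. Now use (\ref{rr}), the bound $(1-\epsilon)^{-N}\le e^{2\epsilon n}$ and a union bound over $\cT$.

\emph{Statement 2).} By F3), $\max_{i\in\cS}\|\X_i\|^2\le4n\log n$ except with probability $k_02^{n/2}n^{-n}\le n^{-n/2}$. This exceptional event does not depend on $\cT$. Outside it, (\ref{corr}) gives
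\[
{\bf f}^T\uu_0\le L:=32\sqrt{k_0}\,\log^2p.
\]
Given ${\bf g}$, the variable ${\bf f}^T\uu_0$ is $\mathcal{N}(r\|{\bf g}\|,1-r^2)$. For $z\ge0$, the Cauchy--Schwarz inequality gives
\[
\frac{z^2}{1-r^2+\kappa}\le\frac{(z-L)_+^2}{1-r^2}+\frac{L^2}{\kappa}.
\]
Apply this with $z=r\|{\bf g}\|$, together with the Gaussian tail bound and F3):
\begin{align*}
\PP({\bf f}^T\uu_0\le L)&\le\EE\exp\left(-\frac{(r\|{\bf g}\|-L)_+^2}{2(1-r^2)}\right)\\
&\le e^{L^2/(2\kappa)}\left(\frac{1-r^2+\kappa}{1+\kappa}\right)^{N/2}.
\end{align*}
Since $L^2/(2\kappa)=512n/\log p$, the claim follows from (\ref{rr}) and a union bound over $\cT$.
\end{proof}

\section*{Appendix D: Proof of Theorem \ref{thm:dcp}}
\begin{proof}
We first treat the pruning step. Fix $\cT\supseteq\cS$ with $|\cT|\le2m$, and let ${\bf e}=(\X_{\cT}^T\X_{\cT})^{-1}\X_{\cT}^T\w$ be the least squares error. For a fixed unit vector ${\bf a}$, the variable ${\bf a}^T{\bf e}$ is Gaussian given $\X_{\cT}$, with variance $\sigma^2{\bf a}^T(\X_{\cT}^T\X_{\cT})^{-1}{\bf a}$. The reciprocal of this quadratic form is $\chi^2_{n-|\cT|+1}$. By F3),
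\begin{equation}\label{student}
\PP(|{\bf a}^T{\bf e}|\ge x)\le2(1+x^2/\sigma^2)^{-n'/2}.
\end{equation}

Rule 1 succeeds if $|e_i|+|e_j|<\beta_{min}$ for all $i\ne j$. This holds if $|e_i\pm e_j|/\sqrt2<\beta_{min}/\sqrt2$ for both signs, so we apply (\ref{student}) to at most $p^2$ unit vectors with $x^2/\sigma^2=\rho_*$.

For Rule 2, put $\Delta=\log p$ and suppose that $\|{\bf e}\|_\infty\le\beta_{min}/(4\Delta)$. In units of $\beta_{max}/\Delta$, the threshold lies between $3/8$ and $5/8$. The estimates outside $\cS$ have magnitude at most $1/4$. Those in $\cS$ have magnitude at least $3/4$, because $DR(\bb)\le\Delta$. The rule therefore succeeds, and we apply (\ref{student}) to at most $p$ unit vectors, again with $x^2/\sigma^2=\rho_*$.

There are at most $p^{2m}$ sets $\cT$. For either rule, the probability that pruning fails on at least one of them is at most
\begin{equation}\label{prune}
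2p^{2m+2}(1+\rho_*)^{-n'/2}\le e^{3n/\log p}(1+\rho_*)^{-n'/2}.
\end{equation}

For any $\mu$, DCP succeeds if it visits a $\mu$-quiet set, the event $\mathcal{M}_\mu$ does not occur, and the failure counted in (\ref{prune}) does not occur. We also use $n/(2\log^2p)\le m\le n/\log^2p$ and $\rho_*\le\rho$.

For statement 1), take $\mu=\sqrt t/(12k_0)$. The assumption on $nt$ makes Lemma \ref{lem:quiet} applicable, and that lemma gives the last term of (\ref{bound1}). Lemma \ref{lem:miss} and (\ref{prune}) give the first term.

For statement 2), we may assume that the quantity in parentheses in (\ref{bound2}) is less than one. Take $\mu^2=256\log^3p/n$. Lemma \ref{lem:quiet} gives a probability of at most $p^{-n}\le n^{-n/2}$. Since $\kappa\ge1/n$, we have $n^{-n/2}\le\kappa^{n'/2}$. Adding the bounds of Lemma \ref{lem:miss} and (\ref{prune}) proves (\ref{bound2}).
\end{proof}

\section*{Appendix E: Proof of Theorem \ref{thm:red}}
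\begin{proof}
The test goes through all sets $\cJ$ of $\ell$ columns of $\Z$ and all ${\bf s}\in\{\pm1\}^\ell$. For each choice it runs the decoder on
\[
\X=\Z_{\cJ^c},\qquad \y=-\Z_{\cJ}{\bf s}.
\]
It declares a spike if some call returns a set $\hat{\cS}$ of size $k_0$ with $s_{min}(\Z_{\hat{\cS}\cup\cJ})\le\sqrt n/2$.

Under the null hypothesis, F2) and $k\le n/16$ show that a given set of $k$ columns passes this check with probability at most $e^{-n/32}$. A union bound gives the false alarm probability.

Under the alternative, let $\cJ$ be a uniformly random subset of the support of $\vv$ of size $\ell$, and let ${\bf s}=\sqrt k\,\vv_{\cJ}$. This is one of the choices that the test examines. Given $(\cJ,{\bf s})$, the vector $\bb=\sqrt k\,\vv_{\cJ^c}$ has the flat prior with $k_0$ nonzero entries. Condition on $\bb$ as well, and put $\alpha=\ell/k$ and $\eta=\sigma^2/k$.

Let ${\bf a}_1$ and ${\bf a}_2$ be the unit vectors in $\mathbb{R}^{p+\ell}$ obtained by padding $\bb/\sqrt{k_0}$ and ${\bf s}/\sqrt\ell$ with zeros. Then $\vv=\sqrt{1-\alpha}\,{\bf a}_1+\sqrt\alpha\,{\bf a}_2$. Put $\vv_\perp=\sqrt\alpha\,{\bf a}_1-\sqrt{1-\alpha}\,{\bf a}_2$. We have $\Z\vv=\sqrt\eta\,{\bf g}_1$ and $\Z\vv_\perp={\bf g}_2$, where ${\bf g}_1$ and ${\bf g}_2$ are independent standard Gaussian vectors. Therefore
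\begin{align*}
\w&:=\y-\X\bb=-\sqrt k\,\Z\vv=-\sigma{\bf g}_1,\\
{\bf h}&:=\X\bb/\sqrt{k_0}=\sqrt{(1-\alpha)\eta}\,{\bf g}_1+\sqrt\alpha\,{\bf g}_2.
\end{align*}
The restriction of $\X$ to the orthogonal complement of $\bb$ is standard Gaussian and independent of $({\bf g}_1,{\bf g}_2)$.

Thus the law of $(\X,\w)$ differs from its law in (\ref{model}) in only one respect. Given $\w$, the vector ${\bf h}$ is Gaussian with some mean and covariance $\alpha{\bf I}_n$, instead of being $\mathcal{N}({\bf 0},{\bf I}_n)$. The likelihood ratio between the two laws is consequently at most
\[
\alpha^{-n/2}e^{\|{\bf h}\|^2/2}.
\]
The entries of ${\bf h}$ are i.i.d.\ with mean zero and variance at most one, so $\|{\bf h}\|^2\le2n$ except with probability $e^{-n/7}$. Averaging over $\bb$, the decoder errs on this call with probability at most $e^n\alpha^{-n/2}\overline{PE}+e^{-n/7}$.

If it does not err, $\hat{\cS}\cup\cJ$ is the support of $\vv$. Except with a further probability $e^{-n/7}$,
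\[
s_{min}(\Z_{\hat{\cS}\cup\cJ})\le\|\Z\vv\|\le\sqrt{2n\eta}\le\sqrt n/2.
\]
Since $1/\alpha=1+k_0/\ell$, this proves (\ref{missbound}).
\end{proof}

\section*{Appendix F: Proof of Theorem \ref{thm:main}}
\begin{proof}
In this regime $E^*$ is bounded away from zero, $E^*=O(\log p)$ and $n'/n\to1$. The conditions (\ref{standing}) hold for large $k_0$ with each of the stated choices of $t$. Statement 1) follows from Lemma \ref{lem:it}.

In statements 2) and 4), we have $t/k_0\to0$ and $nt\ge k_0^2\log^4p$ for large $k_0$. The first term of (\ref{bound1}) is therefore $\exp(-(1-o(1))nE^*/2)$. The second is at most $\exp(-cn\log^2p)$, which is negligible. The running time in 4) is $p^{2t+O(1)}$.

For statement 3), put $x=(1+\rho/2)^{-1}$ and $\kappa=k_0\log^5p/n$. Then $\log(1/\kappa)=(1-o(1))\log(n/k_0)\to\infty$. If $x\ge\sqrt\kappa$, then $x+\kappa=(1+o(1))x$. Otherwise $x+\kappa\le2\max\{x,\kappa\}$ and this maximum tends to zero. In both cases $-\log(x+\kappa)\ge(1-o(1))E^{\circ}$, and (\ref{bound2}) gives the claim.

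The bounds of Theorem \ref{thm:dcp} are uniform in $\bb$. For Rule 2, the assumption $\rho\ge k_0^{s_0}$ gives $\log(1+\rho_*)=(1-o(1))E^*$, so the same arguments apply.

For statement 5), in view of 1), it suffices to rule out $E\ge(1+\delta)\log(n/k_0)$ along a subsequence, for each fixed $\delta>0$. Suppose that this occurs. Choose $0<\epsilon'<\min\{\epsilon,1\}$ with $\epsilon'(2-a)<\delta(a-1)/2$, and put $\ell=\lceil(k_0^2/n)^{1-\epsilon'}\rceil$. Then $\ell=o(k_0)$ and
\begin{align*}
\log(1+k_0/\ell)&\le\log(n/k_0)+\epsilon'\log(k_0^2/n)+O(1)\\
&\le(1+\delta/2)\log(n/k_0)+O(1).
\end{align*}
Hence (\ref{missbound}) tends to zero along the subsequence. So does the false alarm bound, because $k_0\log p=o(n)$.

With $k=k_0+\ell$, the test of Theorem \ref{thm:red} runs in time at most $\exp((k^2/n)^{1-\epsilon'/2})$ for large $k_0$. Its spike parameter $\eta=1/(\rho k)$ lies in $[k^{-s-1},1/8]$. This contradicts Conjecture \ref{conj}.
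\end{proof}

\section*{Appendix G: Proof of Theorem \ref{thm:hsc}}
\begin{proof}
For each $j$, delete column $j$ from $\Z$ to obtain $\X$. Run the decoder on $\y=-\Z_j+\w$, with fresh noise $\w\sim\mathcal{N}({\bf 0},\sigma^2{\bf I}_n)$. If the output has size $k_0$ and the columns $\hat{\cS}\cup\{j\}$ of $\Z$ are linearly dependent, return a unit vector in their kernel.

Any set of at most $k_0+1$ columns that does not contain the support of $\vv$ has a nonsingular row covariance. Since $n\ge k_0+1$, such columns are almost surely independent. Hence any returned vector equals $\pm\vv$ almost surely.

Condition on $\vv$, and let $j$ index an entry of largest magnitude, so that $v_j^2\ge1/(k_0+1)$. Let $\bb$ be $\vv/v_j$ with entry $j$ deleted. Since $\Z\vv={\bf 0}$, we have $\y=\X\bb+\w$. The rows of $\X$ have variance $v_j^2$ along $\bb$ and are standard Gaussian in the orthogonal directions. As in Appendix E, the likelihood ratio with respect to (\ref{model}) is at most $|v_j|^{-n}e^{\|{\bf h}\|^2/2}$, where ${\bf h}=\X\bb/\|\bb\|$. This call therefore fails with probability at most
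\[
e^n(k_0+1)^{n/2}PE+e^{-n/7},
\]
where $PE$ is the error probability in (\ref{model}) at $(\bb,\sigma)$. By assumption it tends to zero as $\sigma\to0$, for every $\bb$. By bounded convergence, so does its average over $\vv$. Choosing $\sigma$ small enough completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{tropp2007} J. A. Tropp and A. C. Gilbert, ``Signal recovery from random measurements via orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory}, 2007.
\bibitem{ndaoud} M. Ndaoud and A. B. Tsybakov, ``Optimal variable selection and adaptive noisy compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem{kk1} S. Kallummil and S. Kalyani, ``High SNR consistent compressive sensing,'' arXiv:1703.03596, 2017.
\bibitem{kk2} S. Kallummil and S. Kalyani, ``High SNR consistent compressive sensing without signal and noise statistics,'' arXiv:1811.07131, 2018.
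\bibitem{wainwright} M. J. Wainwright, ``Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting,'' \emph{IEEE Trans. Inf. Theory}, 2009.
\bibitem{rad} K. Rahnama Rad, ``Nearly sharp sufficient conditions on exact sparsity pattern recovery,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{lll} M. Taherzadeh, A. Mobasher and A. K. Khandani, ``LLL reduction achieves the receive diversity in MIMO decoding,'' \emph{IEEE Trans. Inf. Theory}, 2007.
\bibitem{latents} J. Kelner, F. Koehler, R. Meka and D. Rohatgi, ``Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps,'' in \emph{Proc. COLT}, 2024.
\bibitem{buhai} R.-D. Buhai, J. Ding and S. Tiegel, ``Computational-statistical gaps for improper learning in sparse linear regression,'' in \emph{Proc. COLT}, 2024.
\bibitem{dkwb1} Y. Ding, D. Kunisky, A. S. Wein and A. S. Bandeira, ``Subexponential-time algorithms for sparse PCA,'' \emph{Found. Comput. Math.}, 2024.
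\bibitem{dkwb2} Y. Ding, D. Kunisky, A. S. Wein and A. S. Bandeira, ``The average-case time complexity of certifying the restricted isometry property,'' \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem{zadik} I. Zadik, M. J. Song, A. S. Wein and J. Bruna, ``Lattice-based methods surpass sum-of-squares in clustering,'' in \emph{Proc. COLT}, 2022.
\bibitem{demanet} L. Demanet and P. Hand, ``Scaling law for recovering the sparsest element in a subspace,'' \emph{Inf. Inference}, 2014.
\bibitem{mao} C. Mao and A. S. Wein, ``Optimal spectral recovery of a planted vector in a subspace,'' arXiv:2105.15081, 2021.
\bibitem{natarajan} B. K. Natarajan, ``Sparse approximate solutions to linear systems,'' \emph{SIAM J. Comput.}, 1995.
\bibitem{zhang} T. Zhang, ``Sparse recovery with orthogonal matching pursuit under RIP,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{feature} J. Kelner, F. Koehler, R. Meka and D. Rohatgi, ``Feature adaptation for sparse linear regression,'' arXiv:2305.16892, 2023.
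\bibitem{koiran} P. Koiran and A. Zouzias, ``Hidden cliques and the certification of the restricted isometry property,'' \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{bpp} G. Bresler, S. M. Park and M. Persu, ``Sparse PCA from sparse linear regression,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{bkw} A. S. Bandeira, D. Kunisky and A. S. Wein, ``Computational hardness of certifying bounds on constrained PCA problems,'' in \emph{Proc. ITCS}, 2020.
\bibitem{ball} K. Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}. Cambridge Univ. Press, 1997.
\bibitem{vershynin} R. Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in \emph{Compressed Sensing: Theory and Applications}. Cambridge Univ. Press, 2012.
\end{thebibliography}
\end{document}
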